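# DoubleSqueeze in One Identity: A Short Convergence Proof for Double-pass Error-Compensated SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

DoubleSqueeze (Tang et al., 2019) is a parallel stochastic gradient method in which the workers and the parameter server compress their messages and carry the errors forward. Such methods are usually analyzed by applying the descent lemma to an auxiliary sequence and then relaxing a cross term. We prove the main theorem of Tang et al. from one four-term identity for the squared gradient norm. The auxiliary sequence is kept, so this is a streamlining of the known method. The proof has three features: 1) it invokes no optimization lemma, and has no weight to choose and no step-size condition; 2) it gives the stated constants with a nonnegative term to spare; 3) the resulting inequality is asymptotically exact on a quadratic example. The compression errors are bounded in second moment, as in the original proof, and we show that first moments do not suffice.

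## 1 Introduction

In data-parallel training, $n$ workers cooperate to solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F(x;\zeta),
$$

where the distributions $\mathcal D_i$ may differ. Each step of parallel SGD sends $n$ gradients to a server and returns their average. DoubleSqueeze compresses both transmissions, and every sender adds what it left out to its next message. Tang et al. (2019, Theorem 1) show that, for smooth nonconvex $f$, this preserves the leading term $\sigma/\sqrt{nT}$ of the convergence rate.

Our proof of their theorem rests on the identity

$$
\|a\|^2=\langle a-b,a\rangle+\langle b,a-g\rangle+\langle b-c,g\rangle+\langle c,g\rangle, \tag{1}
$$

which holds for any four vectors. We take $a$ to be the gradient at the current model and $g$ its stochastic estimate. The vector $b$ is the gradient at the point reached by applying all stored errors, and $c$ is the average gradient along an uncompressed step from that point. The first and third terms are then bounded by the Lipschitz condition, the second has mean zero, and the fourth telescopes exactly.

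The contributions are as follows.

- **A direct proof:** Section 3.3 and Supplement A contain the whole argument. They use only the fundamental theorem of calculus, the triangle and Cauchy–Schwarz inequalities, and the variance of an independent sum.
- **Full strength:** The theorem is obtained for every step size, with heterogeneous data, biased compressors and the stated constants.
- **A sharp form at no extra cost:** The same lines give a stronger inequality, which is informative and asymptotically attained for every step size below $2/L$.

**Notations and definitions.**

- $\|\cdot\|$ is the Euclidean norm.
- $\|z\|_{\mathbb E}:=(\mathbb E\|z\|^2)^{1/2}$ is the mean-square norm of a random vector.
- $f^*:=\inf f$ is assumed finite, and $\Delta:=f(x_0)-f^*$.
- $G_t:=\|\nabla f(x_t)\|_{\mathbb E}$.

## 2 Related Work

### 2.1 Nonconvex SGD

The standard analysis of SGD (Ghadimi & Lan, 2013) starts from the quadratic upper bound known as the descent lemma (Nesterov, 2004, Lemma 1.2.3). The averaged gradient $c$ comes from the textbook proof of that lemma. Cutkosky et al. (2023) use it, as we do, to express the change in $f$ exactly.

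### 2.2 Error-Compensated SGD

Error compensation for SGD goes back to Seide et al. (2014). Its analysis through an auxiliary sequence builds on Mania et al. (2017), and is due to Stich et al. (2018) for strongly convex losses and Karimireddy et al. (2019) for nonconvex ones. Tang et al. (2019) and Zheng et al. (2019) independently treated two-way compression, and the sequence $y_t$ below is theirs. Sahu et al. (2021) study compressors with uniformly bounded error. Berg Thomsen et al. (2026) obtain tight rates in a different setting, with strongly convex losses and contractive compressors.

### 2.3 Comparison of Proofs

The simplest earlier argument we know is that of Karimireddy et al. (2019), in the form given by Stich & Karimireddy (2020). It applies the descent lemma at $y_t$, splits $\langle\nabla f(y_t),\nabla f(x_t)\rangle$, uses Young's inequality with a chosen weight, and absorbs the resulting gradient term under a step-size restriction. A well-known variant replaces Young's inequality by polarization, as in Li et al. (2021), and it too can yield the constants in (4) below.

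Identity (1) replaces these stages by a single expansion of the quantity to be bounded. The gain is one of economy, and it is modest against the polarization variant. Our third and fourth terms contain the two-line proof of the descent lemma. What disappears is the separate lemma, the relaxation of the cross term, and the loss that this relaxation causes. We claim no new proof technique.

## 3 The Parallel Error-Compensated Algorithm

We recall the algorithm and then put its update in the form needed for the proof.

### 3.1 Algorithm Description

Fix $x_0$ and a step size $\gamma>0$, and set $\delta_{-1}=\delta^{(i)}_{-1}=0$. Iteration $t\ge0$ has four stages.

- **(Worker: Compute)** Worker $i$ draws $\zeta_t^{(i)}\sim\mathcal D_i$ and forms $g_t^{(i)}=\nabla F(x_t;\zeta_t^{(i)})$.
- **(Worker: Compress)** It sends $q_t^{(i)}=Q_{\omega_t^{(i)}}[g_t^{(i)}+\delta_{t-1}^{(i)}]$ and stores $\delta_t^{(i)}=\delta_{t-1}^{(i)}+g_t^{(i)}-q_t^{(i)}$.
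- **(Server: Compress)** With $\bar q_t=\frac1n\sum_iq_t^{(i)}$, the server sends $q_t=Q_{\omega_t}[\bar q_t+\delta_{t-1}]$ and stores $\delta_t=\delta_{t-1}+\bar q_t-q_t$.
- **(Worker: Update)** Every worker sets $x_{t+1}=x_t-\gamma q_t$.

As usual, the samples of iteration $t$ are independent of one another and of the past, and $\mathbb E_{\zeta\sim\mathcal D_i}\nabla F(x;\zeta)=\nabla f_i(x)$.

### 3.2 Compression Options

The operators $Q_\omega$ may be random or deterministic, may be biased, and may vary between nodes and iterations. Only the size of the stored errors enters the analysis.

### 3.3 Mathematical Form of the Update

Define

$$
g_t=\frac1n\sum_{i=1}^n g_t^{(i)},\qquad \Omega_t=\delta_t+\frac1n\sum_{i=1}^n\delta_t^{(i)},\qquad y_t=x_t-\gamma\Omega_{t-1}.
$$

Adding the server's error update to the average of the workers' error updates cancels $\bar q_t$ and leaves $\Omega_t-\Omega_{t-1}=g_t-q_t$. Therefore

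$$
y_0=x_0,\qquad y_{t+1}=y_t-\gamma g_t. \tag{2}
$$

## 4 Convergence Analysis

We state the hypotheses first, followed by the theorem and the rate it implies.

**Assumption 1.** There are constants $L>0$ and $\sigma,\epsilon\ge0$ with the following properties.

1. **Lipschitz gradient:** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
2. **Bounded variance:** $\mathbb E_{\zeta\sim\mathcal D_i}\|\nabla F(x;\zeta)-\nabla f(x)\|^2\le\sigma^2$ for all $x,i$.
3. **Bounded errors:** $\mathbb E\|\delta_t^{(i)}\|^2\le\epsilon^2$ and $\mathbb E\|\delta_t\|^2\le\epsilon^2$ for all $t,i$.

Tang et al. print the third condition as $\mathbb E_\omega\|\delta\|\le\epsilon/2$, but their proof starts from $\mathbb E\|\delta\|^2\le\epsilon^2$, which is the form we adopt. It is implied by the printed condition for deterministic compressors, and by its mean-square version $\|\delta\|_{\mathbb E}\le\epsilon/2$ in general. For random compressors with only a first-moment bound, the theorem is false (Section 5.2).

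**Theorem 1.** *Under Assumption 1, for every $\gamma>0$ and $T\ge1$,*

$$
\Big(\frac\gamma2-\frac{L\gamma^2}2\Big)\sum_{t=0}^{T-1}G_t^2+\frac\gamma2\sum_{t=0}^{T-1}(G_t-2L\gamma\epsilon)^2
\le\Delta+\frac{L\gamma^2\sigma^2T}{2n}+2L^2\epsilon^2\gamma^3T. \tag{3}
$$

*In particular, the bound of Tang et al. (2019, Theorem 1) holds:*

$$
\Big(\frac\gamma2-\frac{L\gamma^2}2\Big)\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2
\le f(x_0)-f^*+\frac{L\gamma^2\sigma^2T}{2n}+2L^2\epsilon^2\gamma^3T. \tag{4}
$$

Their choice of step size then gives their rate, with explicit constants.

**Corollary 2.** *Under Assumption 1, if $\gamma=\big(4L+\sigma\sqrt{T/n}+\epsilon^{2/3}T^{1/3}\big)^{-1}$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac83\left[\Big(\Delta+\frac L2\Big)\frac{\sigma}{\sqrt{nT}}+(\Delta+2L^2)\frac{\epsilon^{2/3}}{T^{2/3}}+\frac{4L\Delta}T\right].
$$

We note three consequences.

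- **(Linear speedup)** The leading term is that of uncompressed parallel SGD, and $\epsilon$ enters only at order $T^{-2/3}$.
- **(Compression constant)** The original theorem states the constant $2$ in the last term of (4), while its written proof ends with $4$. The value $2$ is correct, and it is optimal under Assumption 1 (Section 5.1). Under the stronger condition $\|\delta\|_{\mathbb E}\le\epsilon/2$, replacing $\epsilon$ by $\epsilon/2$ improves it to $1/2$.
- **(Larger steps)** Inequality (4) is vacuous for $\gamma\ge1/L$. In (3) the total coefficient of $G_t^2$ is $\gamma(1-L\gamma/2)$, so (3) controls the gradients for all $\gamma<2/L$.

## 5 Examples

The two examples below test the statement and are not used in its proof. Both have $n=d=1$, $f(x)=Lx^2/2$, exact gradients, $x_0=0$ and $\epsilon>0$. Thus $\sigma=\Delta=0$.

### 5.1 The Bound Is Attained

This example oscillates in the manner of the quadratic two-cycles of Berg Thomsen et al. (2026). Let $h=L\gamma\in(0,2)$ and $Q[v]=v+\epsilon\operatorname{sign}(v)$, with $\operatorname{sign}(0)=1$. Every error created by $Q$ has magnitude $\epsilon$, so Assumption 1 holds.

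Write $u_t=(-1)^tx_t$. The first iteration gives $u_1=2\gamma\epsilon$ and $\delta_0^{(1)}=\delta_0=-\epsilon$. Suppose that $u_t>0$ and $\delta_{t-1}^{(1)}=\delta_{t-1}=(-1)^t\epsilon$. Then $q_t=(-1)^t(Lu_t+4\epsilon)$, both errors change sign, and

$$
u_{t+1}=4\gamma\epsilon-(1-h)u_t.
$$

By induction, for all $t\ge1$,

$$
u_t=\frac{4\gamma\epsilon}{2-h}\Big(1-\frac h2(h-1)^{t-1}\Big)>0,
$$

and so $G_t\to4L\gamma\epsilon/(2-h)$. Divided by the right side of (3), the two terms on its left converge, as $T\to\infty$, to

$$
\frac{4(1-h)}{(2-h)^2}\qquad\text{and}\qquad\frac{h^2}{(2-h)^2}.
$$

These sum to $1$, so (3) is asymptotically an equality. The first tends to $1$ as $h\to0$, so the constant $2$ in (4) cannot be lowered.

### 5.2 First Moments Are Not Enough

Let $Q_\omega[v]=v-\omega$, where each call draws an independent $\omega\ge0$ with $\mathbb E\omega=\epsilon/2$ and $\mathbb E\omega^2=\infty$. Every error is one such draw, so $\mathbb E_\omega|\delta|=\epsilon/2$. However, $x_1=\gamma(\omega_0^{(1)}+\omega_0)$ has infinite second moment. For $T=2$ and $\gamma<1/L$, the left side of (4) is infinite and the right side is finite.

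## 6 Conclusion

Once the stored errors are subtracted from the model, the convergence theorem for DoubleSqueeze follows by taking expectations in (1) and summing. This gives the original bound with its stated constants, together with the square term that makes it asymptotically exact.

## References

- Berg Thomsen, D., Taylor, A., and Dieuleveut, A. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.
- Karimireddy, S. P., Rebjock, Q., Stich, S. U., and Jaggi, M. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019. arXiv:1901.09847.
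- Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Sahu, A. N., Dutta, A., Abdelmoniem, A. M., Banerjee, T., Canini, M., and Kalnis, P. Rethinking gradient sparsification as total error minimization. *NeurIPS*, 2021. arXiv:2108.00951.
- Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
- Stich, S. U., Cordonnier, J.-B., and Jaggi, M. Sparsified SGD with memory. *NeurIPS*, 2018.
- Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 21, 2020. arXiv:1909.05350.
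- Tang, H., Lian, X., Yu, C., Zhang, T., and Liu, J. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. *ICML*, 2019. arXiv:1905.05957.
- Zheng, S., Huang, Z., and Kwok, J. T. Communication-efficient distributed blockwise momentum SGD with error-feedback. *NeurIPS*, 2019. arXiv:1905.10936.

# Supplementary

## A Proof of Theorem 1

Fix $t$ and put

$$
a=\nabla f(x_t),\qquad b=\nabla f(y_t),\qquad g=g_t,\qquad c=\int_0^1\nabla f(y_t-s\gamma g)\,ds.
$$

Given the past, $g$ has mean $a$ and is an average of $n$ independent vectors. Each has variance at most $\sigma^2$, since its variance is at most its mean squared distance from $a$. Hence $\mathbb E\|g\|^2\le G_t^2+\sigma^2/n$. With (2) and Assumption 1, this also shows by induction on $t$ that all vectors here are square integrable.

Now take the expectation of each term in

$$
\|a\|^2=\langle a-b,a\rangle+\langle b,a-g\rangle+\langle b-c,g\rangle+\langle c,g\rangle.
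$$

1. The Lipschitz condition and the triangle inequality give $\|a-b\|_{\mathbb E}\le L\gamma\|\Omega_{t-1}\|_{\mathbb E}\le2L\gamma\epsilon$. So $\mathbb E\langle a-b,a\rangle\le2L\gamma\epsilon\,G_t$.
2. The vector $b$ is determined by the past, so $\mathbb E\langle b,a-g\rangle=0$.
3. We have $\|b-c\|\le\int_0^1Ls\gamma\|g\|\,ds=\frac{L\gamma}2\|g\|$. So $\mathbb E\langle b-c,g\rangle\le\frac{L\gamma}2(G_t^2+\sigma^2/n)$.
4. By (2) and the fundamental theorem of calculus, $\gamma\langle c,g\rangle=f(y_t)-f(y_{t+1})$.

Multiply by $\gamma$ and sum over $t$. Since $f(y_0)-f(y_T)\le\Delta$,

$$
\sum_{t=0}^{T-1}\Big[\Big(\gamma-\frac{L\gamma^2}2\Big)G_t^2-2L\gamma^2\epsilon\,G_t\Big]\le\Delta+\frac{L\gamma^2\sigma^2T}{2n}.
$$

Adding $2L^2\epsilon^2\gamma^3T$ to both sides gives exactly (3), and omitting the second sum in (3) gives (4). $\qquad\blacksquare$

## B Proof of Corollary 2

Since $L\gamma\le1/4$, the coefficient on the left of (4) is at least $3\gamma/8$. Thus

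$$
\frac1T\sum_{t=0}^{T-1}G_t^2\le\frac83\Big[\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{2n}+2L^2\epsilon^2\gamma^2\Big].
$$

Substitute the value of $1/\gamma$ in the first term. Use $\gamma\sigma\le\sqrt{n/T}$ in the second and $\gamma\epsilon^{2/3}\le T^{-1/3}$ in the third. $\qquad\blacksquare$
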